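# EXACT NOMINAL MODELS FOR SMOOTHED CHANCE-CONSTRAINED COMBINATORIAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust heuristics attack a chance-constrained 0–1 program by solving a few deterministic, or nominal, programs. We show that this strategy is typically exact on large problems once the nominal coefficients are suitably corrected. The uncertain coefficients are independent, with bounded deviations and bounded densities. The risk level $\varepsilon<1/2$ is fixed, and the means and right hand sides undergo a random perturbation of fixed size. The combinatorial structure is arbitrary. Outside an event of probability $O(m/\sqrt n)$, times a logarithmic factor for joint constraints, an optimum that uses a fixed fraction of the $n$ variables is also the optimum of a nominal program with the same number $m$ of rows. Each nominal coefficient is a combination of three moments, with multipliers that depend only on the row. For fixed $m$, polynomially many nominal programs find this optimum. For uncertain costs, Gaussian perturbations and solutions of linear size, $O(\log n)$ of them suffice in expectation. In the cost setting we also show that two moments are not enough, and that the failure rate has the best order possible with three. Random knapsack problems with a fixed number of separate chance constraints are solved exactly, with high probability, by four linear programs and one nominal problem.

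**Keywords.** Integer linear programming, chance constraints, smoothed analysis, Cornish–Fisher expansion, knapsack.

**Mathematics Subject Classification.** 90C10, 90C15, 90C27.

## 1. Introduction

A chance-constrained program asks for the best decision whose risk of infeasibility is at most $\varepsilon$. The model is hard even for simple data. With independent uniform coefficients, evaluating the risk of a single 0–1 solution is #P-hard [7] (see also [1]). On the other hand, good solvers are often available for the nominal problem, in which all coefficients are known. It is therefore natural to ask whether these solvers can do the work.

Robust optimization suggests that they can. Bertsimas and Sim [3] solve their robust model with uncertain costs through $n+1$ nominal problems. Klopfenstein and Nace [17], and then Klopfenstein [16], use sequences of robust or nominal problems as heuristics for chance constraints. Theorem 3.1 of [16] shows that some robust problem always yields a chance-constrained optimum. However, that problem is indexed by a subset of the variables, and the subset used in the proof is the optimum itself. The small family that is actually searched in [16] may miss the optimum. It rarely does so on the small knapsack instances tested there, but it leaves a visible gap on multi-dimensional ones. This raises the question studied here: is there a small, explicit family of nominal problems that contains the exact optimum?

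For independent Gaussian coefficients there is one. The quantile of a row is then a concave function of its mean and variance, so it suffices to combine these two linearly. This idea is used in [13] for spanning trees, in [21] for paths (with a smoothed analysis), and in [20] for general nominal solvers. See [11] for the Gaussian knapsack problem. For general distributions the quantile depends on all the cumulants, and the known methods are approximate. Effective sizes [15] and the Bernstein approximation [19] are conservative. The schemes of Li and Yuan [18] and De [6] relax at least the risk level, and they rely on pseudo-polynomial algorithms rather than on a nominal solver. We know of no earlier exact reduction to the nominal problem for general distributions, or even for uniform ones.

The purpose of this paper is to give such a reduction in the framework of smoothed analysis [2,22]. We assume independent coefficients with bounded deviations and bounded densities, and an optimum with many nonzero components. Each uncertain coefficient is replaced by its mean, plus a multiple of its variance, plus a multiple of its third central moment. With high probability, one of the resulting problems has exactly the chance-constrained optimum as its solution (Theorem 3.1). The feasible set is arbitrary, and the constraints may be joint or separate. Section 4 derives algorithms and shows, for uncertain costs, that the result is sharp. Section 5 shows that a single nominal problem suffices for random knapsack instances with separate constraints.

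These results do not follow by combining an approximation with the gap estimates of Beier and Vöcking [2]. For solutions with $k$ items, our model errs by order $k^{-1/2}$, whereas the optimum may be separated from its competitors by only $1/k$. We therefore measure both quantities per unit of Hamming distance. The error of the model changes by $O(k^{-3/2})$ per modified variable, while the optimum typically wins by order $1/k$ per modified variable. The first fact rests on the expansion of Cornish and Fisher [5]. The second adapts to constraints a translation argument known for linear objectives [14,23]; see also [10] on smoothed stability radii.

## 2. Problems and formulations

### 2.1. Joint and separate probability constraints

Let $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$. An arbitrary set $X\subseteq\{0,1\}^n$ represents all the deterministic constraints. We write $|x|=\sum_i x_i$, and $\|\cdot\|$ is the $\ell_1$ norm. The chance-constrained problem CCILP has a *joint* form

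$$\max\{cx:\ x\in X,\ P(Ax\le b)\ge1-\varepsilon\}\tag{2.1}$$

and a *separate* form

$$\max\{cx:\ x\in X,\ P(A_jx\le b_j)\ge1-\varepsilon\ \ \forall j\in J\}.\tag{2.2}$$

We suppose that $x\mapsto cx$ is injective on $X$, which a lexicographic perturbation of $c$ ensures. The optimum is denoted by $x^*$ when it exists.

Throughout the paper, $\varepsilon\in(0,1/2)$ and $L\ge1$ are fixed, and the following assumption holds.

**Assumption.** $A_{ji}=a_{ji}+\xi_{ji}$, where the $\xi_{ji}$ are independent, centered, take values in $[-1,1]$, and have densities bounded by $L$.

The laws of the $\xi_{ji}$ may all differ. Let $\sigma_{ji}^2=E[\xi_{ji}^2]$ and $\kappa_{ji}=E[\xi_{ji}^3]$. Then

$$1/(12L^2)\le\sigma_{ji}^2\le1,\qquad|\kappa_{ji}|\le\sigma_{ji}^2 .$$

Let $\Phi$ be the standard normal distribution function, and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)>0$. The letter $C$ denotes positive constants that depend only on $L$ and $\varepsilon$ and may change from line to line. "Large" means larger than such a constant. Algorithms use real arithmetic and have access to the moments and distribution functions of the $\xi_{ji}$.

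### 2.2. The nominal model

For $\alpha,\beta,\gamma\in\mathbb R^m$, the problem NILP$(\alpha,\beta,\gamma)$ is

$$\begin{array}{ll}\max&cx\\ \text{s.t.}&\sum_{i\in I}\big(a_{ji}+\alpha_j\sigma_{ji}^2+\beta_j\kappa_{ji}\big)x_i+\gamma_j\le b_j,\quad\forall j\in J,\\&x\in X.\end{array}\tag{2.3}$$

It has the same variables and the same number of rows as the deterministic version of CCILP, and three parameters per row.

If $A_{ji}$ is uniform on $[\underline A_{ji},\underline A_{ji}+\delta_{ji}]$, the nominal coefficient is $\underline A_{ji}+\delta_{ji}/2+\alpha_j\delta_{ji}^2/12$. By comparison, the alternative fast algorithm of [16] varies the constant $\gamma_j$ and keeps the coefficients at the ends of their intervals.

### 2.3. Smoothed instances

In a *smoothed instance*, $X$, $c$ and the laws of the $\xi_{ji}$ are chosen arbitrarily. The numbers $a_{ji}$ and $b_j$ are then drawn independently, each from its own density, and revealed to the algorithm. For a parameter $\phi\ge1$, we allow either of two models.

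- **(U)** All the densities are unimodal and bounded by $\phi$ (compare [4]). We set $\nu=n$. This covers uniform and Gaussian perturbations of size $1/\phi$ of arbitrary data.
- **(L)** All the densities are positive, with a $\phi$-Lipschitz logarithm. We set $\nu=\max\{1,\max_{x\in X}|x|\}$. This covers Laplace and logistic perturbations.

Probability with respect to this drawing is denoted by $\Pr$. The symbol $P$ always refers to $\xi$.

## 3. On the link between NILP and CCILP

**Theorem 3.1.** *Consider a smoothed instance and an integer $k\ge2$. Outside an event of probability at most*

$$\Delta=\begin{cases}C\,m\phi\nu\,k^{-3/2}&\text{for (2.2)},\\ C\,m\phi\nu\,k^{-3/2}(\log k)^{3/2}&\text{for (2.1)},\end{cases}$$

*the following holds. If CCILP is feasible and $|x^*|\ge k$, then $x^*$ is the unique optimal solution of NILP$(\alpha,\beta,\gamma)$ for some $\alpha,\beta,\gamma$.*

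When $k$ and $\nu$ have the same order, the first bound is $O(m\phi/\sqrt k)$. Under (L), this is the case for spanning trees, perfect matchings and tours, whatever the number of edges. The rest of the section proves the theorem.

### 3.1. The quantile of a row

We fix a row and omit its index. For binary $x$, let

$$q_z(x)=\min\{t:\ P(Ax\le t)\ge\Phi(z)\}.$$

For nonzero $x\in[0,1]^n$, let $K_r(x)$ be the sum of the $r$-th cumulants of the $\xi_i$, weighted by the $x_i$. Put $V=K_2$ and $\rho_r=K_r/V$. Then $|x|/(12L^2)\le V\le|x|$ and $|\rho_3|\le1$. Each $\rho_r$ is bounded in terms of $r$ and $L$.

The first lemma is the classical Cornish–Fisher expansion. We include a proof because uniformity in $x$ and $z$ matters.

**Lemma 3.1.** *There are polynomials $H_l$ in $z,\rho_3,\dots,\rho_{l+2}$, with*

$$H_1=\frac{z^2-1}{6}\rho_3,\qquad H_2=\frac{z^3-3z}{24}\rho_4-\frac{2z^3-5z}{36}\rho_3^2,$$

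*such that the function*

$$\psi_z(x)=ax+z\sqrt V+\sum_{l=1}^4H_l\,V^{(1-l)/2}$$

*satisfies $|q_z(x)-\psi_z(x)|\le|x|^{-7/4}$ whenever $x$ is binary, $|x|$ is large, and $z_\varepsilon\le z\le4\sqrt{\log|x|}$.*

*Proof.* Let $h=V^{-1/2}$, and let $\chi_i$ be the characteristic function of $\xi_i$. The function $\log\chi_i$ is analytic and uniformly bounded on the disc $|t|\le1/2$. For real $t$ we also have

$$|\chi_i(t)|\le\exp(-\min\{t^2,1\}/C).\tag{3.1}$$

Indeed, $1-|\chi_i(t)|^2=E[1-\cos tY]$, where $Y$ is the difference of two independent copies of $\xi_i$. The density of $Y$ is at most $L$. The points $v\in[-2,2]$ such that $tv$ lies within $\min\{|t|,1\}/(12L)$ of $2\pi\mathbb Z$ have total length at most $1/(2L)$. So $Y$ avoids them with probability at least $1/2$, which gives (3.1).

Take $p=21$. For $|t|\le h^{-1/4}$, the characteristic function of $h\,\xi x$ equals

$$\exp\Big(-\frac{t^2}2+\sum_{r=3}^{p+2}\rho_rh^{r-2}\frac{(\mathrm it)^r}{r!}+O(h^{p+1}|t|^{p+3})\Big).$$

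Expanding up to order $h^p$ gives the Fourier–Stieltjes transform of

$$G_h(u)=\Phi(u)+\Phi'(u)\sum_{l=1}^ph^lE_l(u),$$

where $E_l$ is a polynomial in $u,\rho_3,\dots,\rho_{l+2}$. The error is $O(h^{p+1}|t|(1+|t|)^{3p+3}e^{-t^2/2})$. For $|t|\ge h^{-1/4}$, both transforms are $O(\exp(-h^{-1/2}/C))$, by (3.1).

Esseen's inequality [9, Sect. XVI.3] bounds the uniform distance between the two functions by $\frac1\pi\int_{-T}^T|D(t)/t|\,dt+24\sup|G_h'|/(\pi T)$, where $D$ is the difference of their transforms. With $T=h^{-p-1}$, we obtain

$$\sup_u|P(h\,\xi x\le u)-G_h(u)|\le Ch^{22}.$$

Now keep the $\rho_r$ fixed and put $u(h)=z+\sum_{l\le p}h^lH_l$. Define the $H_l$ successively by requiring $G_h(u(h))-\Phi(z)$ to vanish through order $p$ at $h=0$. This gives polynomials, the first two being the classical ones displayed above. By Taylor's formula,

$$|G_h(u(h))-\Phi(z)|\le h^{22}(\log|x|)^C .$$

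For $|u-z|\le h^{1/2}$ we have $G_h'(u)\ge\Phi'(z)/2\ge h^{16}/C$. Hence the $\Phi(z)$-quantile of $h\,\xi x$ lies within $h^5$ of $u(h)$. Dividing by $h$ and dropping the terms with $l\ge5$ leaves an error of at most $h^4(\log|x|)^C\le|x|^{-7/4}$. □

We compare $\psi_z$ with a minimum of affine functions of $x$. For $s\ge s_0:=2(z+1/z)$, define

$$w_i(s)=a_i+\frac z{2s}\sigma_i^2+\frac{z^2-1}{6s^2}\kappa_i,\tag{3.2}$$

$$g_x(s)=w(s)x+\frac{zs}2,\qquad\hat g(x)=\min_{s\ge s_0}g_x(s).$$

Note that $w_i(s)\ge a_i$. The parameter $s$ is a guess for the standard deviation of the row. With $t=z/s$, formula (3.2) is the beginning of the expansion of $t^{-1}\log E[e^{tA_i}]$, the weight underlying [19], except that its third term is multiplied by $1-z^{-2}$.

**Lemma 3.2.** *Let $\ell$ be large, $z_\varepsilon\le z\le4\sqrt{\log\ell}$, and $x\in[0,1]^n$ with $|x|\ge\ell$. Then $g_x$ has a unique minimizer $s(x)$. With $R=\psi_z-\hat g$ and $\partial_i=\partial/\partial x_i$, we have:*

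(i) *$\sqrt V/2\le s(x)\le2\sqrt V$ and $|\partial_is(x)|\le C\ell^{-1/2}$;*

(ii) *for all $s\ge s_0$,*

$$\frac z{16}\,\frac{(s-s(x))^2}{s}\le g_x(s)-\hat g(x)\le3z\,\frac{(s-s(x))^2}{s};$$

(iii) *$|R(x)|\le Cz^3\ell^{-1/2}$ and $|\partial_iR(x)|\le Cz^3\ell^{-3/2}$.*

*Proof.* We have

$$g_x(s)=ax+\frac z2\Big(\frac Vs+s\Big)+\frac{(z^2-1)K_3}{6s^2}.$$

For $s\ge s_0$, the second derivative $g_x''(s)$ lies between $\frac12zV/s^3$ and $\frac32zV/s^3$. Put $\theta=(z^2-1)\rho_3/(3z)=O(z)$. The equation $g_x'(s)=0$ reads

$$s^3-Vs=2\theta V.\tag{3.3}$$

It has a root in $[\sqrt V/2,2\sqrt V]$, which is therefore the unique minimizer. Writing (3.3) as $s-\sqrt V=2\theta V/(s(s+\sqrt V))$ gives first $s(x)-\sqrt V=O(z)$, and then

$$s(x)=\sqrt V+\theta+O(z^2V^{-1/2}).\tag{3.4}$$

Differentiating (3.3) gives $(3s^2-V)\,\partial_is=s\sigma_i^2+O(z)$. This proves (i).

The function $s\mapsto(s-s(x))^2/s$ and its derivative vanish at $s(x)$, and its second derivative is $2s(x)^2/s^3$. Comparing with $g_x''$ proves (ii).

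For (iii), observe that

$$\psi_z(x)=g_x(\sqrt V)+\sum_{l=2}^4H_lV^{(1-l)/2}.$$

The sum is $O(z^3V^{-1/2})$. Since $\partial_i\rho_r=O(1/V)$, its partial derivatives are $O(z^3V^{-3/2})$. The bound on $R$ now follows from (ii) and (3.4). Next,

$$\partial_i\big[g_x(\sqrt V)\big]=a_i+\Big(\frac z{2\sqrt V}-\frac{(z^2-1)K_3}{6V^2}\Big)\sigma_i^2+\frac{z^2-1}{6V}\kappa_i,$$

whereas $\partial_i\hat g(x)=w_i(s(x))$, because $g_x'(s(x))=0$. By (3.4),

$$\frac z{2s(x)}=\frac z{2\sqrt V}-\frac{(z^2-1)K_3}{6V^2}+O(z^3V^{-3/2}),\qquad\frac{z^2-1}{6s(x)^2}=\frac{z^2-1}{6V}+O(z^3V^{-3/2}).$$

So the two partial derivatives agree up to $O(z^3V^{-3/2})$. □

Thus the quantile is concave up to a term with a very small Lipschitz constant. This gives an approximate supporting hyperplane that is valid on the whole cube.

**Proposition 3.1.** *Let $x$ be binary with $|x|$ large, and let $z_\varepsilon\le z\le3\sqrt{\log|x|}$. For every $y\in\{0,1\}^n$,*

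$$q_z(y)\le q_z(x)+w(s(x))(y-x)+Cz^3|x|^{-3/2}\|y-x\|.$$

*Proof.* We may assume $y\ne x$. Let $s=s(x)$ and $\ell=|x|/C_1$, where the constant $C_1\ge1$ is chosen below. For large $|x|$, we have $z\le4\sqrt{\log\ell}$.

Suppose that $|y|\ge\ell$. By Lemma 3.1, and Lemma 3.2(iii) along the segment from $x$ to $y$,

$$\big|(q_z-\hat g)(y)-(q_z-\hat g)(x)\big|\le Cz^3\ell^{-3/2}\|y-x\|.\tag{3.5}$$

The claim follows, since $\hat g(y)-\hat g(x)\le g_y(s)-g_x(s)=w(s)(y-x)$.

Suppose that $|y|<\ell$. We have $1-\Phi(z)\ge e^{-Cz^2}$. So Hoeffding's inequality [12], $P(\xi y>u)\le\exp(-u^2/(2|y|))$, gives $q_z(y)\le ay+Cz\sqrt\ell$. Since $s\ge\sqrt{|x|}/(7L)$, a suitable $C_1$ yields

$$q_z(y)\le ay+zs/4\le g_y(s)-zs/4.$$

Moreover $q_z(x)\ge g_x(s)-1$ and $zs/4\ge1$. Hence $q_z(y)-q_z(x)\le w(s)(y-x)$. □

### 3.2. Stability of the optimum

Let $\mathbf 1$ be the all-ones vector. An instance is *$\lambda$-stable* if it is infeasible, or if both of the following hold:

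- $x^*$ remains feasible when $b$ is replaced by $b-\lambda\mathbf 1$;
- every $y\in X$ with $cy>cx^*$ remains infeasible when $b$ is replaced by $b+\lambda\|y-x^*\|\mathbf 1$.

**Lemma 3.3.** *A smoothed instance of (2.1) or (2.2) is $\lambda$-stable with probability at least $1-8m\phi\nu\lambda$.*

*Proof.* The feasibility of $y$ depends on $\omega=(a,b)$ only through the vector $ay-b$, and it is preserved when this vector decreases. Partition the space of data into the Borel sets $\Omega_x$, on which $x$ is the optimum, and the set $\Omega_\emptyset$ of infeasible instances.

Let the translation $\tau_x$ add $2\lambda(1-2x_i)$ to each $a_{ji}$, and $\lambda-2\lambda|x|$ to each $b_j$. It changes every component of $ay-b$ by

$$2\lambda\|y-x\|-\lambda .$$

This equals $-\lambda$ for $y=x$, and is at least $\lambda\|y-x\|$ otherwise. Hence $\Omega_x+\tau_x$ is contained in $\Omega_x$ and consists of stable instances. Let $\tau_\emptyset$ add $2\lambda$ to each $a_{ji}$, so that $\Omega_\emptyset+\tau_\emptyset\subseteq\Omega_\emptyset$. The translated sets are disjoint. If $f$ is the joint density of the data, then

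$$\Pr(\text{stable})\ge\sum_{x\in X\cup\{\emptyset\}}\int_{\Omega_x}f(\omega+\tau_x)\,d\omega.\tag{3.6}$$

Under (U), each marginal density $f_e$ satisfies

$$\int\inf_{|u|\le h}f_e(v+u)\,dv\ge1-2h\phi,$$

because each of its superlevel sets is an interval and loses length at most $2h$. Bound the integrand of (3.6) from below by the product of these infima, with $h=2\lambda$ for the $a_{ji}$ and $h=2\lambda n$ for the $b_j$. The result is at least $1-8mn\phi\lambda$.

Under (L), we have $\|\tau_x-\tau_\emptyset\|\le6m\nu\lambda$. So $f(\omega+\tau_x)\ge e^{-6m\phi\nu\lambda}f(\omega+\tau_\emptyset)$, and (3.6) is at least $e^{-6m\phi\nu\lambda}$. □

### 3.3. From stability to a nominal problem

Put $Z=1$ for (2.2) and $Z=\sqrt{\log k}$ for (2.1). The next statement is deterministic. Its tolerances will be used by the algorithms.

**Proposition 3.2.** *There is a constant $C_2\ge1$ with the following property. Let $k$ be large, $m\le k$ and $\lambda\ge C_2Z^3k^{-3/2}$. Suppose that the instance is $\lambda$-stable and has an optimum with $|x^*|\ge k$. Then there are levels $z_j\in[z_\varepsilon,3\sqrt{\log|x^*|}]$, all equal to $z_\varepsilon$ for (2.2), such that $x^*$ is the unique optimum of*

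$$\max\{cx:\ x\in X,\ Wx+\gamma\le b\}$$

*whenever, for every $j\in J$,*

$$\|W_j-w_j^*\|_\infty\le\lambda/4,\qquad|W_jx^*+\gamma_j-q_j(x^*)|\le\lambda/4.\tag{3.7}$$

*Here $q_j$ and $w_j^*$ denote $q_z$ and $w(s(x^*))$ for row $j$ and $z=z_j$.*

*Proof.* We first choose levels with two properties:

(a) $q_j(x^*)\le b_j-\lambda/2$ for all $j$;

(b) if $q_j(y)\le b'_j$ for all $j$, then $y$ satisfies the chance constraints with right hand side $b'$.

For (2.2), the choice $z_j=z_\varepsilon$ has both properties.

For (2.1), let $\ell=|x^*|$, and define $\zeta_j\le+\infty$ by $\Phi(\zeta_j)=P(A_jx^*\le b_j-\lambda)$. Stability and independence give $\prod_j\Phi(\zeta_j)\ge1-\varepsilon$. In particular $\zeta_j\ge z_\varepsilon$. Take

$$z_j=\min\{\zeta_j+\ell^{-2},\ 3\sqrt{\log\ell}\}.$$

At the level $\min\{\zeta_j,3\sqrt{\log\ell}\}$, the quantile of $A_jx^*$ is at most $b_j-\lambda$. We have $\partial\psi_z/\partial z=O(\sqrt\ell)$. So, by Lemma 3.1, passing to the level $z_j$ adds only $O(\ell^{-3/2})$. This proves (a).

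Let $\vartheta=\exp(-z_\varepsilon\ell^{-2})$. For $u\ge z_\varepsilon$ we have $\Phi'(u+\ell^{-2})\le\vartheta\,\Phi'(u)$, and hence

$$\Phi(\zeta_j+\ell^{-2})\ge1-\vartheta(1-\Phi(\zeta_j))\ge\Phi(\zeta_j)^{\vartheta}.$$

Truncating a level at $3\sqrt{\log\ell}$ costs at most $\ell^{-9/2}$ in probability. Therefore

$$\prod_j\Phi(z_j)\ge(1-\varepsilon)^\vartheta-m\ell^{-9/2}\ge1-\varepsilon+\ell^{-2}/C-\ell^{-7/2}\ge1-\varepsilon .$$

This proves (b).

By (a) and (3.7), $x^*$ is feasible for the nominal problem. Let $y\ne x^*$ be another feasible solution of that problem, and let $d=\|y-x^*\|\ge1$. For $C_2$ large enough, Proposition 3.1 and (3.7) give

$$\begin{aligned}q_j(y)&\le q_j(x^*)+w_j^*(y-x^*)+\lambda d/2\\&\le W_jy+\gamma_j+\lambda/4+3\lambda d/4\\&\le b_j+\lambda d .\end{aligned}$$

By (b), $y$ is feasible for the right hand side $b+\lambda d\,\mathbf 1$. Stability then forces $cy<cx^*$. □

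*Proof of Theorem 3.1.* If $k>\nu$ or $\Delta\ge1$, there is nothing to prove. Otherwise, for a suitable constant in $\Delta$, the integer $k$ is large and $m\le k$. Apply Lemma 3.3 with $\lambda=C_2Z^3k^{-3/2}$. On a stable instance, apply Proposition 3.2 with $W_j=w_j^*$ and $\gamma_j=q_j(x^*)-w_j^*x^*$. By (3.2), this problem has the form (2.3). □

## 4. Obtaining optimal solutions: algorithmic aspects

### 4.1. A fixed number of rows

The parameters in Theorem 3.1 depend on $x^*$. There are only $3m$ of them, and polynomial precision is enough.

**Theorem 4.1.** *Given $k$, one can solve $n^{O(m)}$ problems NILP, with polynomial additional work for each, and achieve the following on smoothed instances of (2.1) or (2.2). Outside an event of probability $\Delta$, the output is $x^*$ whenever $x^*$ exists and $|x^*|\ge k$.*

*Proof.* As above, we may assume that $k$ is large and $m\le k\le n$. Let $\lambda=C_2Z^3k^{-3/2}\ge n^{-3/2}$. Solve NILP for all multiples $\alpha_j,\beta_j\in[-1,1]$ and $\gamma_j\in[-3n,3n]$ of $\lambda/8$.

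The multipliers in $w_j^*$ lie in $[-1,1]$. After rounding them towards zero, we have $|q_j(x^*)-W_jx^*|\le3n$, since the means cancel. So one grid point satisfies (3.7), and on a stable instance it yields $x^*$.

To test a candidate, round each $\xi_{ji}$ down to a multiple of $\lambda/n$, and evaluate the chance constraints for the rounded variables by convolution. This takes polynomially many operations. The test accepts every feasible solution, and it rejects every solution that is infeasible for $b+\lambda\mathbf 1$. On a stable instance, the best accepted candidate is therefore $x^*$. □

### 4.2. Uncertain costs

Suppose now that the only uncertain row is the cost vector $A=a+\xi$. We look for the smallest budget that is respected with probability $1-\varepsilon$:

$$\min\{q_z(x):\ x\in X\},\qquad z=z_\varepsilon.\tag{4.1}$$

The nominal problem is now linear minimization over $X$, and only $a$ is perturbed. The following algorithm refines a guess $s$ only when the solution it produces is consistent with that guess.

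**Subdivision algorithm**

- **Step 0:** Start a list with the interval $[\sqrt k/(7L),\,2\sqrt n]$.
- **Step 1:** Remove an interval from the list. Let $h$ be its length and $s$ its midpoint. Find $y\in X$ minimizing $w(s)y$, and record it.
- **Step 2:** If $h>k^{-1/2}$ and $|s(y)-s|\le4h$, add the two halves of the interval to the list.
- **Step 3:** If the list is not empty, go to Step 1. Otherwise return the recorded solution with the smallest $\psi_z$.

**Theorem 4.2.** *Let $k$ be large, and suppose that $|x|\ge k$ for all $x\in X$.*

(i) *On every instance, the algorithm solves $O(n)$ nominal problems and returns a solution whose value is within $Ck^{-1/2}$ of the optimum of (4.1).*

(ii) *On a smoothed instance, it returns an optimal solution with probability at least $1-C\phi\nu k^{-3/2}$.*

(iii) *Under (L), or if the $a_i$ are Gaussian with standard deviations at least $1/\phi$, the expected number of nominal problems is at most $C\phi\sqrt{n/k}\,\log n$.*

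*Proof.* (i) The subdivision tree has $O(\log n)$ levels and $O(\sqrt{nk})$ nodes. Let $\hat x$ minimize $\hat g$ over $X$, and let $\hat s=s(\hat x)$. This point belongs to the initial interval. For any $s$ and $y$ in Step 1,

$$g_y(s)-\hat g(y)\le g_{\hat x}(s)-\hat g(\hat x).$$

Lemma 3.2(ii) gives $|s(y)-s|\le7|\hat s-s|$. Thus an interval containing $\hat s$ is split as long as $h>k^{-1/2}$. So the algorithm examines a midpoint $\tilde s$ with $|\tilde s-\hat s|\le k^{-1/2}$. The solution $y$ found there satisfies

$$\hat g(y)\le g_{\hat x}(\tilde s)\le\hat g(\hat x)+Ck^{-3/2}.$$

On $X$, the functions $q_z$, $\psi_z$ and $\hat g$ differ by $O(k^{-1/2})$. This proves (i).

(ii) Repeat the proof of Lemma 3.3, with $\Omega_x$ the set of vectors $a$ for which $x$ is the first minimizer of (4.1) in a fixed order. The translation $\lambda(\mathbf 1-2x)$ increases $q_z(y)-q_z(x)$ by $\lambda\|y-x\|$. Under (L), compare it with the fixed translation $\lambda\mathbf 1$. We obtain that, with probability at least $1-8\phi\nu\lambda$, the optimum satisfies

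$$q_z(y)\ge q_z(x^*)+\lambda\|y-x^*\|,\qquad\forall y\in X.$$

Take $\lambda=C_3k^{-3/2}$ with $C_3$ large. By (3.5), $\hat g(y)-\hat g(x^*)\ge\lambda\|y-x^*\|/2$, so $\hat x=x^*$. Also $\|w(\tilde s)-w(\hat s)\|_\infty\le Ck^{-3/2}$. For $y\ne x^*$, it follows that

$$w(\tilde s)(y-x^*)\ge\hat g(y)-\hat g(x^*)-Ck^{-3/2}\|y-x^*\|>0.$$

Hence $x^*$ is recorded. By Lemma 3.1 it is also the unique minimizer of $\psi_z$ on $X$, so it is returned.

(iii) Write $w(s)=a+v(s)$. Neither the curve $v$ nor the function $y\mapsto s(y)$ depends on $a$. Let $y(w)$ be the minimizer of $wy$ over $X$, which is unique for almost all $w$. Let $f=\prod_if_i$ be the density of $a$.

Consider one level of the full subdivision, whose midpoints $s$ are spaced $h$ apart. The expected number of intervals split at this level is at most

$$\int\sum_sf(w-v(s))\,\mathbb 1\{|s(y(w))-s|\le4h\}\,dw\ \le\ 9\int\sup_sf(w-v(s))\,dw .$$

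Bound the supremum by the value at the left end of the initial interval, plus the total variation in $s$. The last integral is then at most

$$1+\int E\Big|\sum_i(\log f_i)'(a_i)\,v_i'(s)\Big|\,ds .$$

The variables $(\log f_i)'(a_i)$ are independent and centered, with variances at most $\phi^2$. Moreover $|v_i'(s)|\le z/s^2$. So the expectation is at most $\phi z\sqrt n/s^2$, whose integral over the initial interval is at most $C\phi\sqrt{n/k}$. Summing over the levels proves (iii). □

### 4.3. Three moments are needed

We show that, for problem (4.1), the third moment cannot be dropped and the bound of Theorem 4.2(ii) has the right order. Call *$r$-moment weights* any weights of the form

$$w_i=a_i+F(E[\xi_i],\dots,E[\xi_i^r]).$$

The function $F$ is arbitrary and may depend on the whole instance.

**Proposition 4.1.** *Let $z_\varepsilon\notin\{1,\sqrt3\}$ and $r\in\{1,2,3\}$. Let $k$ be large and $1\le\phi\le\sqrt k$. There is a smoothed instance of (4.1), of type (U), with $n=2k$ and $|x|=k$ on $X$, that has the following property. With probability at least*

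$$1-\exp(-\phi\,k^{1-r/2}/C),$$

*no choice of $r$-moment weights yields an optimal solution.*

*Proof.* Split the variables into $k$ pairs, and let $X$ consist of the solutions that select one item from each pair. Draw the $a_i$ uniformly from $[0,1/\phi]$. In each pair, give the two deviations the densities $1/2$ and $1/2+\Lambda_{r+1}/4$ on $[-1,1]$, where $\Lambda_{r+1}$ is the Legendre polynomial of degree $r+1$. These laws satisfy our assumption. Their cumulants agree up to order $r$ and differ at order $r+1$. Hence all $r$-moment weights select the same solution $x^0$, made of the item of smaller mean in each pair.

Regard $\psi_z-ax$ as a function of $K_2,\dots,K_6$. Its derivative in $K_j$ is $O(k^{-(j-1)/2})$. For $j=2,3,4$, the leading terms are respectively

$$\frac z{2\sqrt V},\qquad\frac{z^2-1}{6V},\qquad\frac{z^3-3z}{24V^{3/2}},$$

and none of them vanishes. By Lemma 3.1, one of the two laws is therefore better than the other: exchanging an item of the worse law for its partner lowers $q_z(x)-ax$ by at least $t=k^{-r/2}/C$. We may take $C\ge1$, so that $t\le1/\phi$.

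Thus $x^0$ is not optimal if, in some pair, the worse item has the smaller mean by a margin less than $t$. These $k$ events are independent, and each has probability at least $\phi t/2$. □

For fixed $\phi$, means alone thus fail with probability tending to one. Means and variances fail with probability bounded away from zero. Three moments fail with probability of order $k^{-1/2}$.

## 5. Application to the multi-dimensional knapsack problem

On random knapsack instances, linear programming predicts the parameters of NILP so well that no search is needed. Consider (2.2) with $X=\{0,1\}^n$ and $m$ fixed. The data are independent and uniformly distributed:

$$c_i\in[0,1],\qquad a_{ji}\in[1,2],\qquad b_j\in[n/2,n].$$

Each capacity thus lies between one third and two thirds of the expected total weight, much as in the tests of [16]. The laws of the $\xi_{ji}$ are fixed beforehand and are arbitrary, subject to our assumption.

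Let $z=z_\varepsilon$. The *linearization at* $x'\in[0,1]^n$ is the system $Wx+\gamma\le b$ in which $W_j=w(s(x'))$ and $\gamma_j=\psi_z(x')-W_jx'$, both computed for row $j$. It has the form (2.3).

**Linearization algorithm**

- **Step 0:** Set $x'=\mathbf 1$.
- **Step 1:** Repeat four times: maximize $cx$ over $[0,1]^n$ subject to the linearization at $x'$, and replace $x'$ by a basic optimal solution.
- **Step 2:** Maximize $cx$ over $\{0,1\}^n$ subject to the linearization at $x'$, and return the solution.

**Theorem 5.1.** *For fixed $m$ and $\eta\in(0,1/4)$, the algorithm returns the exact optimum of (2.2) on these instances with probability $1-O(n^{-1/2+2\eta})$.*

In this section, constants may also depend on $m$ and $\eta$. We need a lemma in the spirit of the integrality gap analysis of Dyer and Frieze [8]. Let $\mu=n^{\eta-1}$. Let $\mathcal T$ be the set of $(u,\alpha,\beta,\tau)\in(\mathbb R^m)^4$ such that

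$$u\ge0,\qquad0.05\le\sum_ju_j\le0.85,\qquad\|\alpha\|_\infty,\|\beta\|_\infty\le n^{-1/3},\qquad\|\tau\|_\infty\le3m+2.$$

For such a point, let $W^i$ be the $i$-th column of the matrix in (2.3), and let $\tilde c_i=c_i-uW^i$ be the reduced cost of item $i$.

**Lemma 5.1.** *There is a constant $N$ such that, with probability $1-O(1/n)$, the following hold at all points of $\mathcal T$.*

(i) *For every $t\ge\mu$, at most $16nt$ items have $|\tilde c_i|\le t$.*

(ii) *There are a set $S^+$ of $N$ items with $0<\tilde c_i\le3\mu$, and a set $S^-$ of $N$ items with $-3\mu\le\tilde c_i<0$, such that*

$$\Big\|\sum_{i\in S^-}W^i-\sum_{i\in S^+}W^i-\tau\Big\|_\infty\le\frac1n .$$

*Proof.* Fix an $n^{-2}$-net of $\mathcal T$ with $n^{O(1)}$ points. Moving to the nearest point of the net changes each $\tilde c_i$, each $W^i$ and $\tau$ by $O(n^{-2})$. We work at one point of the net.

Let $t$ be one of the values $\mu,2\mu,4\mu,\dots$ up to $4$. The events $|\tilde c_i|\le t$ are independent and have probability at most $2t$. By Chernoff's bound, at most $4nt$ of them occur, except with probability $\exp(-n^\eta/C)$. A union bound over the net and over these values of $t$ gives (i).

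Say that item $i$ has type $+$ (respectively $-$) if its column of means lies in $Q=[1,1.1]^m$ and $\tilde c_i$ (respectively $-\tilde c_i$) lies in $[\mu,2\mu]$. For a column in $Q$, we have $uW^i\in[0.04,0.94]$. So each type has probability exactly $10^{-m}\mu$. Given the types, the columns of means of the typed items are independent and uniform on $Q$. Except with probability $\exp(-n^\eta/C)$, there are at least $n^\eta/C$ items of each type.

Condition on the types. Pair items of opposite types and form the differences $W^{i^-}-W^{i^+}$. These vectors are independent. Each has a product of triangular densities on $[-0.1,0.1]^m$, translated by $o(1)$. Let $M=\lceil n^{\eta/2}\rceil$, and take

$$N\ge\max\{20(3m+2),\ 2m/\eta\}.$$

Then $M^N\ge n^m$, and a sum of $N$ differences has density at least $1/C$ near $\tau$.

Arrange the differences into at least $n^{\eta/2}/C$ disjoint blocks, each made of $N$ groups of $M$ vectors. In one block, let $Y$ count the ways of choosing one vector per group so that the sum is within $1/(2n)$ of $\tau$ in the maximum norm. One choice succeeds with probability between $n^{-m}/C$ and $Cn^{-m}$. Two distinct choices both succeed with probability at most $Cn^{-2m}$, since each contains a vector that the other does not. Hence

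$$\Pr(Y>0)\ge E[Y]^2/E[Y^2]\ge1/C .$$

So all the blocks fail with probability at most $\exp(-n^{\eta/2}/C)$. A union bound over the net gives (ii). □

*Proof of Theorem 5.1.* All weights are at most $3$, so every solution with at most $n/6$ items is feasible. Since profits are positive, $|x^*|\ge k:=\lfloor n/7\rfloor$.

Let $(W,\gamma)$ be the linearization at a point $x'$ with $|x'|\ge k$. In each row, $W_jy+\gamma_j=g_y(s(x'))+R(x')$. Lemmas 3.1 and 3.2 give, for binary $y$ with $|y|\ge k$,

$$\begin{aligned}|W_jy+\gamma_j-q_j(y)|&\le C(1+\|y-x'\|^2)\,n^{-3/2},\\ \|W_j-w_j^*\|_\infty&\le C\|x^*-x'\|\,n^{-3/2}.\end{aligned}\tag{5.1}$$

We also have $0\le\gamma_j\le C\sqrt n$ and $a_{ji}\le W_{ji}\le a_{ji}+Cn^{-1/2}$.

With probability $1-O(1/n)$, the conclusions of Lemma 5.1 hold, together with these facts:

- $\sum_ia_{1i}\ge1.4\,n$;
- fewer than $n/5$ profits exceed $0.85$;
- fewer than $n/5$ profits are below $0.15$.

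We assume all this from now on.

*The dual solution.* Let $\bar x$ be the solution obtained from $x'$ in Step 1, and let $u$ be an optimal vector of multipliers. The first row gives $\sum_ia_{1i}(1-\bar x_i)\ge0.4\,n$, so $n-|\bar x|\ge n/5$. In particular some row is tight, and hence $|\bar x|\ge n/5$. Thus at least $n/5$ reduced costs are nonnegative, and at least $n/5$ are nonpositive. The two facts on profits then force $0.05\le\sum_ju_j\le0.85$. So Lemma 5.1 applies to $u$ and $W$.

*A good feasible solution.* Put

$$D'=\|x'-x^*\|,\qquad D=\|\bar x-x^*\|,\qquad e=C_4(1+D^2+D'^2)\,n^{-3/2}.$$

Choose $C_4$ so that $e$ bounds the first error in (5.1) at $x^*$, and at all binary points within distance $m+2N$ of $\bar x$. We claim that

$$cx^*\ge c\bar x-C(e+\mu).\tag{5.2}$$

Round $\bar x$ down to $y^0$. At most $m$ components change, and they have zero reduced cost.

If $e>1$, delete $\lceil2e\rceil=O(\sqrt n)$ items from $y^0$. We have $q_j(y^0)\le b_j+e$. By Lemma 3.1, each deletion lowers every $q_j$ by at least $1/2$. So the result is feasible, and (5.2) follows.

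If $e\le1$, apply Lemma 5.1(ii) with $\tau=W(\bar x-y^0)-(e+1/n)\mathbf 1$. The items of $S^+$ belong to $y^0$, and those of $S^-$ do not. Exchanging them gives a binary $y$ with

$$W\bar x-(e+2/n)\mathbf 1\le Wy\le W\bar x-e\mathbf 1 .$$

Hence $y$ is feasible for (2.2). Furthermore,

$$c(\bar x-y)=\tilde c(\bar x-y)+uW(\bar x-y)\le6N\mu+e+2/n,$$

which proves (5.2).

*Contraction.* We have $Wx^*+\gamma\le b+e\mathbf 1$. Complementary slackness and (5.2) give

$$\sum_i|\tilde c_i|\,|\bar x_i-x_i^*|=c(\bar x-x^*)+uW(x^*-\bar x)\le C(e+\mu).$$

If $D\ge32n^\eta$, Lemma 5.1(i) with $t=D/(32n)$ shows that the left side is at least $D^2/(64n)$. In all cases, therefore,

$$D^2\le Cn^{2\eta}+C(D^2+D'^2)\,n^{-1/2}.$$

For large $n$, this gives $D^2\le C(n^{2\eta}+D'^2n^{-1/2})$. Initially $D'^2\le n^2$. After four iterations, $\|x'-x^*\|^2\le Cn^{2\eta}$.

*The nominal problem.* By (5.1), the linearization used in Step 2 satisfies (3.7) with $\lambda=Cn^{2\eta-3/2}$. Lemma 3.3, applied conditionally on $c$, shows that the instance is $\lambda$-stable with probability $1-O(n^{2\eta-1/2})$. Proposition 3.2 completes the proof. □

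## 6. Conclusion

For independent coefficients with bounded deviations and bounded densities, a smoothed chance-constrained problem with a large optimum typically shares that optimum with a nominal problem built from three moments. For a fixed number of rows, the search over subsets required by the exact result of [16] can thus be replaced by a polynomial search. The search is logarithmic for uncertain costs with solutions of linear size and perturbations as in Theorem 4.2(iii). It reduces to a single problem for random knapsack instances with separate constraints.

The guarantees are asymptotic, their constants have not been optimized, and the algorithms do not certify optimality on a given instance. Sharpness has been proved only for uncertain costs. It remains open whether a few nominal problems suffice for joint constraints, and whether the number of nominal problems can be made polynomial in the number of rows.

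## References

[1] W. Baak, M. Goerigk, A. Kasperski and P. Zieliński, *An extension of Ordered Weighted Averaging over intervals with application to optimization under risk*, arXiv:2410.09786 (2024).

[2] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** (2006) 855–881.

[3] D. Bertsimas and M. Sim, Robust discrete optimization and network flows. *Math. Program.* **98** (2003) 49–71.

[4] T. Brunsch and H. Röglin, Improved smoothed analysis of multiobjective optimization. *J. ACM* **62** (2015); arXiv:1111.1546.

[5] E.A. Cornish and R.A. Fisher, Moments and cumulants in the specification of distributions. *Rev. Inst. Int. Stat.* **5** (1938) 307–320.

[6] A. De, Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack, in *Proc. SODA* (2018); arXiv:1712.00918.

[7] M.E. Dyer and A.M. Frieze, On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* **17** (1988) 967–974.

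[8] M.E. Dyer and A.M. Frieze, Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* **14** (1989) 162–176.

[9] W. Feller, *An introduction to probability theory and its applications*, Vol. II, 2nd edn. Wiley, New York (1971).

[10] M.P. Friedlander, *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584 (2026).

[11] V. Goyal and R. Ravi, A PTAS for the chance-constrained knapsack problem with random item sizes. *Oper. Res. Lett.* **38** (2010) 161–164.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

[13] H. Ishii, S. Shiode, T. Nishida and Y. Namasuya, Stochastic spanning tree problem. *Discrete Appl. Math.* **3** (1981) 263–273.

[14] A. Kalai and S. Vempala, Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71** (2005) 291–307.

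[15] J. Kleinberg, Y. Rabani and É. Tardos, Allocating bandwidth for bursty connections. *SIAM J. Comput.* **30** (2000) 191–217.

[16] O. Klopfenstein, Tractable algorithms for chance-constrained combinatorial problems. *RAIRO-Oper. Res.* **43** (2009) 157–187.

[17] O. Klopfenstein and D. Nace, A robust approach to the chance-constrained knapsack problem. *Oper. Res. Lett.* **36** (2008) 628–632.

[18] J. Li and W. Yuan, Stochastic combinatorial optimization via Poisson approximation, in *Proc. STOC* (2013); arXiv:1211.1149.

[19] A. Nemirovski and A. Shapiro, Convex approximations of chance constrained programs. *SIAM J. Optim.* **17** (2006) 969–996.

[20] E. Nikolova, Approximation algorithms for reliable stochastic combinatorial optimization, in *Proc. APPROX* (2010) 338–351.

[21] E. Nikolova, J.A. Kelner, M. Brand and M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, in *Proc. ESA* (2006) 552–563.

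[22] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51** (2004) 385–463.

[23] N. Ta-Shma, *A simple proof of the Isolation Lemma*, ECCC report TR15-080 (2015).
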